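\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\CS}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Exact Sequential Certification of Quantile Regression\\ with Point Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a response has a point mass at its conditional quantile, a confidence interval for that quantile can have width exactly zero. We determine how often this is possible in linear quantile regression when coverage $1-\alpha$ must hold at all times, whether or not a point mass exists. Suppose that both strict-tail probabilities lie at least an unknown amount $\gamma$ below their bounds. For every fixed sequence of covariates in $\R^d$, a polynomial-time confidence sequence then states the exact quantile of the next response in all but $O(d\gamma^{-2}\log\{d/(\alpha\gamma)\})$ rounds of an infinite stream. No condition on the norms, spread, or distribution of the covariates is needed, and every procedure requires order $d\gamma^{-2}\log(d/\alpha)$ exceptional rounds. When covariates may depend on earlier responses, there is a sharp threshold. For the median, a number of rounds nearly linear in $d$ still suffices if the tie probability exceeds one half. At or below one half, an adaptive design can prevent exact certification forever. With adaptive $B$-bit integer covariates, the optimal number of exceptional rounds is $d^2B/\gamma^2$ up to logarithms. The fixed-design result also gives a nearly linear sample bound for polynomial-time exact regression under Massart noise.
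\end{abstract}

\noindent\textbf{MSC2020:}
Primary 62L12, 62G15; secondary 62J05, 68Q32.\\
\textbf{Keywords:}
Adaptive design; confidence sequence; discrete outcomes; exact recovery; matroid partition; quantile regression.

\section{Introduction}

Point masses are usually treated as a complication in quantile regression \citep{koenker}, since they rule out the familiar density-based standard errors. They also permit a conclusion that is unavailable for continuous outcomes. Suppose that a charge follows an unknown linear fee schedule with probability $0.2$, and is otherwise adjusted up or down by an arbitrary amount, with probability $0.4$ each. The schedule is the conditional median, and it remains so under every small perturbation of these probabilities. A finite sample might therefore establish the schedule exactly, rather than to within a shrinking error.

\citet{ullah} develops sequential audits that stay valid at point masses and inverts them into a confidence sequence for the regression coefficient. That paper observes that coefficients fitting some responses exactly receive different evidence from all their neighbors, so that a grid search is unreliable, and it leaves certified inversion open. It also notes that an audit which fails to reject has not confirmed the forecast. We ask when inversion can provide such a confirmation. Call a round \emph{certified} if all coefficients in the current confidence set assign the same quantile to its covariate. Let $N$ be the number of uncertified rounds in the entire stream. The confidence set must be valid without any assumption about atoms, so the data have to exclude every competing coefficient, however close it is to the truth.

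Table~\ref{tab:main} gives the answer. Write $a$ and $c$ for the conditional probabilities that the response falls strictly below and strictly above the true $\tau$-quantile. For fixed designs, certification costs essentially the same per dimension as it does for $d$ unrelated quantiles, whatever the geometry of the covariates. For adaptive designs, this remains true precisely when $a/\tau+c/(1-\tau)<1$. The distribution $(1/4,1/2,1/4)$ used as the leading example by \citet{ullah} lies on the threshold, and it belongs to the impossible side.

\begin{table}[ht]
\centering\small
\caption{Optimal worst-case number of uncertified rounds, up to logarithmic factors, for small $\gamma$. In the first row the logarithm is also determined unless $1/\gamma$ is superpolynomial in $d/\alpha$, and the bound is attained in polynomial time.}
\label{tab:main}
\begin{tabular}{llcl}\toprule
Covariates & Sign probabilities & $N$ & Theorems\\\midrule
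Fixed, real & $a\leq\tau-\gamma$,\ \ $c\leq1-\tau-\gamma$ & $d/\gamma^2$ & \ref{thm:fixed}, \ref{thm:lower}\\
Adaptive, real & $a/\tau+c/(1-\tau)\leq1-\gamma$ & $d/\gamma^2$ & \ref{thm:adaptive}, \ref{thm:adlower}\\
Adaptive, $B$-bit integers & $a\leq\tau-\gamma$,\ \ $c\leq1-\tau-\gamma$ & $d^2B/\gamma^2$ & \ref{thm:adaptive}, \ref{thm:adlower}\\
Adaptive, real & $a/\tau+c/(1-\tau)\geq1$ & $\infty$ & \ref{thm:adlower}\\
\bottomrule\end{tabular}
\end{table}

\paragraph{Related work.}

Finite-sample inference from residual signs is developed by \citet{chj} and \citet{coudin}. \citet{takatsu} obtain honest confidence sets by comparing losses with a pilot estimate on held-out data, and our verification step shares that idea. For one quantile without covariates, the confidence sequences of \citet{howard} eventually reduce to a point when the quantile level lies strictly inside an atom. \citet{antonov} audit quantile forecasts by betting on features. We know of no earlier design-free bound on the number of zero-width failures in quantile regression.

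Counting abstentions by a learner that must otherwise be correct is the ``knows what it knows'' criterion of \citet{kwik}. Exact recovery by $\ell_1$ fitting and dual certificates is familiar from \citet{candes}. The closest algorithmic work is \citet{dpt}, who combine $\ell_1$ regression with the rescaling of \citet{forster} to recover a linear function under Massart noise, where each response is uncorrupted with probability greater than one half. Their sample bound is cubic in $d$, and their guarantee presumes the noise model. Computational limits for related recovery and certification problems are studied by \citet{dgklp} and \citet{chendorsi}.

Several proof devices are borrowed. The link between rescaling and matroid bases appears in \citet{hardt}, and our concentration argument follows the $\ell_1$ sampling analysis of \citet{cohenpeng}. The layers in Section~\ref{sec:adaptive} are a linear analogue of the forests of \citet{nagamochi}, and counting vectors by their support follows the approach to code sparsification of \citet{khanna}. Experts indexed by small sets of rounds come from \citet{bendavid}. The search designs in Section~\ref{sec:threshold} are mistake trees in the sense of \citet{littlestone}; their quadratic depth for integer covariates goes back to \citet{maass}.

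\paragraph{Contribution.}

We give matching upper and lower bounds for exact certification, a polynomial-time procedure attaining them for every fixed design, and the threshold at which adaptive sampling makes certification impossible. Neither of our two procedures needs to know $\gamma$. For iid data, Corollary~\ref{cor:iid} reduces the cubic sample bound just mentioned to a nearly linear one, allows most responses to be corrupted, and attaches a confidence guarantee that holds even when there is no atom. The confidence sets are new ones designed for this purpose; we do not compute the particular set displayed by \citet{ullah}.

\section{The target and an obstruction to certification}

Fix $0<\tau<1$ and $0<\alpha\leq1/20$, and put $\tau_*=\min(\tau,1-\tau)$. The letter $C$ denotes positive constants depending only on $\tau$. We observe $(X_t,Y_t)\in\R^d\times\R$ for $t\geq1$. Let $\G_t$ be generated by $X_t$ and the earlier observations. Given a coefficient $\beta$, write $Z_t=L,T,R$ when $Y_t$ is less than, equal to, or greater than $X_t^\top\beta$, and let $(a_t,b_t,c_t)$ be the probabilities of these signs given $\G_t$. Following \citet{ullah}, we call $\beta$ \emph{valid} if
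\begin{equation}\label{eq:null}
a_t\leq\tau,\qquad c_t\leq1-\tau\qquad\text{a.s., for every }t.
\end{equation}
Responses may be dependent and need no moments. A design is \emph{fixed} if the covariates are deterministic, although they are still revealed one at a time. It is \emph{adaptive} if they are unrestricted. Results for fixed designs extend to iid pairs by conditioning on the whole covariate sequence.

A confidence sequence consists of jointly measurable, possibly randomized sets $\CS_n\subseteq\R^d$ computed from the first $n$ observations, such that every valid $\beta$ satisfies
\[
\Pp(\beta\in\CS_n\text{ for all }n\geq0)\geq1-\alpha.
\]
We specify whether this is required for fixed designs or for all designs. Round $t$ is \emph{certified} if $\{X_t^\top\theta:\theta\in\CS_{t-1}\}$ has at most one element, and $N\leq\infty$ counts the other rounds. On the coverage event, each certified round announces $X_t^\top\beta$ exactly before $Y_t$ is seen.

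All our lower bounds rest on one observation.

\begin{proposition}[Two valid coefficients]\label{prop:two}
Let $\sigma$ be an unobserved random variable and $V=V(\sigma)\in\R^d$. Suppose that, conditionally on $\sigma$, both $0$ and $V$ are valid and the coverage guarantee applies. Then with probability at least $1-2\alpha$, every $\CS_n$ contains both $0$ and $V$. On that event, every round with $X_t^\top V\neq0$ is uncertified.
\end{proposition}

\begin{proof}
Apply the coverage guarantee to each coefficient under the conditional law, and average over $\sigma$.
\end{proof}

For example, let $Y\in\{-1,0,1\}$. If $\Pp(Y=1)=1-\tau$, every point of $[0,1]$ is a $\tau$-quantile. If $\Pp(Y=-1)=\tau$, so is every point of $[-1,0]$. An atom at zero is therefore not enough for certification; the inequalities in \eqref{eq:null} need some slack. We measure it in two ways:
\begin{gather}
a_t\leq\tau-\gamma,\qquad c_t\leq1-\tau-\gamma\qquad\text{a.s., for every }t,\tag{M}\label{eq:M}\\
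\frac{a_t}{\tau}+\frac{c_t}{1-\tau}\leq1-\gamma\qquad\text{a.s., for every }t.\tag{S}\label{eq:S}
\end{gather}
Here $0<\gamma\leq1$. The margin condition \eqref{eq:M} allows a tie probability as small as $2\gamma$. The stronger condition \eqref{eq:S} says, for the median, that $b_t\geq(1+\gamma)/2$. Each implies $b_t\geq\gamma$. These conditions are used to bound $N$ and never to prove coverage.

\section{Certified inversion for fixed designs}\label{sec:fixed}

The procedure waits until some subspace has received enough covariates, fits the regression on that subspace, and verifies the fit using later responses. It then continues modulo the subspace. We first describe the part that depends only on the covariates.

\subsection{Batches and weights}

Fix an integer $k\geq2$. The \emph{batching rule} reads a stream of covariates and keeps a subspace $F$, initially $\{0\}$, and a pool of rounds, initially empty. For a set $S$ of rounds put
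\[
r(S)=\dim(F+\spn\{X_t:t\in S\})-\dim F,
\]
and call $S$ \emph{tight} if $|S|=k\,r(S)$. A round with $X_t\in F$ is \emph{passed}. Any other round joins the pool. If the pool then has a nonempty tight subset, its largest tight subset is removed as a \emph{batch}, and $F$ is enlarged by the span of that batch.

\begin{lemma}[Batching]\label{lem:batch}
The rule is well defined and runs in polynomial time. It produces at most $d$ batches, and at most $kd$ rounds ever join the pool. Each batch $S$ splits into $k$ sets of size $r(S)$, each linearly independent modulo $F$.
\end{lemma}

\begin{proof}
We show that, between arrivals, every nonempty subset of the pool has $|S|<k\,r(S)$. If this holds and one round joins, the submodular function $k\,r(S)-|S|$ is nonnegative on the new pool. Its zeros are then closed under unions, so there is a largest tight set $S^*$, possibly empty. A nonempty set $S$ disjoint from $S^*$ satisfies $|S|<k\{r(S\cup S^*)-r(S^*)\}$, which is the required inequality for the enlarged subspace. The set $S^*$ is the largest minimizer of a submodular function and can be found in polynomial time \citep[Chapter 10]{gls}.

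The batches removed so far contain $k\dim F$ rounds, and the pool contains at most $k(d-\dim F)$. Finally, by the theorem of \citet{edmonds}, a family of vectors splits into $k$ independent sets if each subfamily has size at most $k$ times its rank. Apply this to a batch modulo $F$. Tightness forces all $k$ sets to have size $r(S)$.
\end{proof}

When discussing a batch $S$, we write $F$ for the subspace just before its removal and $r=r(S)$. Given positive weights $w_t$, define
\[
\W=\{(w_tX_t^\top v)_{t\in S}:v\perp F\}\subseteq\R^S.
\]
This space has dimension $r$. Let $\Pi$ be the orthogonal projection onto it.

\begin{lemma}[Balancing the leverages]\label{lem:weights}
Weights with $\Pi_{tt}\leq2/k$ for all $t\in S$ exist and can be computed from rational covariates in polynomial time. For these weights,
\begin{equation}\label{eq:spread}
\|y\|_\infty\leq\sqrt{2/k}\,\|y\|_2\qquad(y\in\W).
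\end{equation}
\end{lemma}

\begin{proof}
Let the columns of $A$ be a basis of $\W$ for unit weights, and let $u_t^\top$ be its rows. Put $G=\sum_tw_t^2u_tu_t^\top$, so that $\Pi_{tt}=w_t^2u_t^\top G^{-1}u_t$, and define
\[
\Phi(w)=\log\det G-\frac2k\sum_{t\in S}\log w_t.
\]
Let $S_1,\ldots,S_k$ be the partition in Lemma~\ref{lem:batch}. Each square submatrix $A_{S_i}$ is nonsingular, and the Cauchy--Binet formula gives $\det G\geq(\det A_{S_i})^2\prod_{t\in S_i}w_t^2$. Averaging logarithms yields $\Phi(w)\geq(2/k)\sum_i\log|\det A_{S_i}|$ for all $w$.

Start with unit weights, and halve $w_t$ whenever $\Pi_{tt}>2/k$. This multiplies $\det G$ by $1-3\Pi_{tt}/4$, so it changes $\Phi$ by at most $(-3/2+2\log2)/k<-1/(10k)$. The iteration therefore stops. For rational covariates we may take $A$ to be an integer matrix of polynomial bit length. Then $\Phi\geq0$, and there are at most $10k\log\det(A^\top A)$ steps. Row $t$ of $\Pi$ has squared norm $\Pi_{tt}$, so $y=\Pi y$ gives \eqref{eq:spread}.
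\end{proof}

\subsection{An exact-fit certificate}

Run one copy of the following two stages for each $k\in\{2,4,8,\ldots\}$. Write $\rho_\tau(u)=u(\tau-\ind\{u<0\})$.

\paragraph{Proposal.}
Apply the batching rule to all rounds, and keep an estimate $\widehat\beta$, initially zero. When a batch $S$ is removed and its responses are available, replace $\widehat\beta$ by a minimizer of
\begin{equation}\label{eq:fit}
\sum_{t\in S}w_t\,\rho_\tau(Y_t-X_t^\top\theta)
\qquad\text{over }\theta\in\widehat\beta+F^\perp.
\end{equation}
Fitted values on $F$ are never revised. For a passed round, the proposal $\widehat q_t=X_t^\top\widehat\beta$ is thus known before $Y_t$ and agrees with every later version of $\widehat\beta$.

\paragraph{Verification.}
Apply a second batching rule, with its own subspace and pool, to the rounds passed by the first. For a round in one of its batches, put
\[
g_t^-=\ind\{Y_t<\widehat q_t\}-\tau,\qquad
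g_t^+=\ind\{Y_t\leq\widehat q_t\}-\tau.
\]
A \emph{certificate of strength} $\mu$ for the batch consists of numbers $g_t$ and $m_t\geq0$ such that
\begin{equation}\label{eq:cert}
g_t^-+m_t\leq g_t\leq g_t^+-m_t,\qquad
\sum_{t\in S}g_ty_t=0,\qquad
\sum_{t\in S}m_ty_t^2\geq\mu\|y\|_2^2
\end{equation}
for all $t\in S$ and $y\in\W$. Only exact fits can have $m_t>0$. Set
\[
\Lambda_k=1+2\sqrt{\log(2k^3d^3/\alpha)},
\]
and fix a rational $\mu_k$ with $\Lambda_k<\mu_k\sqrt{k/2}\leq2\Lambda_k$. If the linear constraints in \eqref{eq:cert} are feasible, maximize the strength to within $\mu_k$. Accept the batch if this produces a certificate of strength $\mu_k$. In all other cases, this copy accepts no further batches.

A copy reports the set of $\theta$ satisfying $X_t^\top\theta=\widehat q_t$ on all its accepted batches. Let $\CS_n$ be the intersection of the reports at time $n$. These sets decrease, and each is an affine subspace or empty. Errors in the proposals may depend on earlier verification responses, so the coverage proof needs a bound that is free of their scale.

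\begin{lemma}[A scale-free martingale bound]\label{lem:self}
Let $\psi_1,\ldots,\psi_M$ be martingale differences with $|\psi_t|\leq1$, and let $y_1,\ldots,y_M$ be predictable. With probability at least $1-\delta$,
\[
\sum_t\psi_ty_t\leq\left\{1+2\sqrt{\log(2M^2/\delta)}\right\}\|y\|_2.
\]
\end{lemma}

\begin{proof}
We use the normal mixture of \citet{delapena}. Put $A_s=\sum_{t\geq s}\psi_ty_t$ and $Q_s=\sum_{t\geq s}y_t^2$. Given the information before $\psi_s$, the variable $\exp(\lambda A_s-\lambda^2Q_s/2)$ has mean at most one for each $\lambda$. On $\{y_s\neq0\}$, integrate over $\lambda\sim N(0,y_s^{-2})$. The result,
\[
\frac{|y_s|}{\sqrt{Q_s+y_s^2}}\exp\left\{\frac{A_s^2}{2(Q_s+y_s^2)}\right\},
\]
again has mean at most one. With probability at least $1-\delta$, all these variables are at most $M/\delta$. If $y\neq0$, take the first $s$ with $|y_s|\geq\|y\|_2/M$. Since $Q_s+y_s^2\leq2\|y\|_2^2$, we obtain $A_s^2\leq4\|y\|_2^2\log(2M^2/\delta)$. The terms before $s$ contribute at most $\|y\|_2$.
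\end{proof}

\begin{theorem}[Coverage and computation]\label{thm:valid}
The sets $\CS_n$ form a confidence sequence for fixed designs. For rational data, $\tau$, and $\alpha$, they can be computed in time polynomial in the bit length of the input.
\end{theorem}

\begin{proof}
Let $\beta$ be valid. Choose a $\G_t$-measurable $\pi_t\in[0,1]$ with $a_t+\pi_tb_t=\tau$, and set
\[
\psi_t=\ind\{Z_t=L\}+\pi_t\ind\{Z_t=T\}-\tau.
\]
These are martingale differences bounded by one. All batches and weights depend only on the covariates, so they are deterministic. For a verification batch, $y_t=w_t(X_t^\top\beta-\widehat q_t)$ is therefore predictable. Apply Lemma~\ref{lem:self} with $\delta=\alpha/(kd)$ to each such batch, accepted or not. A copy has at most $d$ of them, each of size at most $kd$, and $\sum_k1/k=1$. Thus, with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
\sum_{t\in S}\psi_ty_t\leq\Lambda_k\|y\|_2
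\end{equation}
for every verification batch of every copy.

Suppose that some copy excludes $\beta$, and consider its first accepted batch with $y\neq0$. All its earlier verification batches have $y=0$, so $\beta-\widehat\beta\perp F$ and $y\in\W$. If $y_t>0$, then $\psi_t\geq g_t^+$. If $y_t<0$, then $\psi_t\leq g_t^-$. In both cases $\psi_ty_t\geq g_ty_t+m_t|y_t|$. By \eqref{eq:cert} and \eqref{eq:spread},
\[
\sum_{t\in S}\psi_ty_t\geq\sum_{t\in S}m_t|y_t|
\geq\frac{\mu_k\|y\|_2^2}{\|y\|_\infty}
\geq\mu_k\sqrt{k/2}\,\|y\|_2>\Lambda_k\|y\|_2.
\]
This contradicts \eqref{eq:good} and proves coverage.

At time $n$, only copies with $k\leq n$ have produced a batch. Problem \eqref{eq:fit} is a linear program, and it has a solution interpolating $r$ observations that are independent modulo $F$. With this choice, $\widehat\beta$ can always be stored as the minimum-norm solution of at most $d$ equations $X_t^\top\theta=Y_t$, so its bit length stays polynomial. The strength in \eqref{eq:cert} is a smallest eigenvalue, and hence a concave Lipschitz function on the rational polytope defined by the linear constraints. The ellipsoid method finds a feasible point within $\mu_k$ of its maximum in polynomial time \citep{gls}. The final matrix inequality can be checked exactly by Gaussian elimination.
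\end{proof}

\subsection{The number of uncertified rounds}

\begin{theorem}[Design-free certification]\label{thm:fixed}
For every fixed design and every law satisfying \eqref{eq:M}, with probability at least $1-\alpha$,
\[
N\leq\frac{Cd}{\gamma^2}\log\frac{d}{\alpha\gamma}.
\]
\end{theorem}

\begin{proof}
We first replace the dependent signs by independent ones. Using auxiliary randomness, draw $U_t$ uniformly from $(0,a_t)$, $(a_t,1-c_t)$, or $(1-c_t,1)$ according as $Z_t=L,T,R$. Each $U_t$ is uniform on $(0,1)$ given the past, so these variables are iid. Define
\[
m_t=\tfrac14\ind\{|U_t-\tau|<\gamma\},\quad
l_t=\ind\{U_t\leq\tau-\gamma\}-\tau+m_t,\quad
h_t=\ind\{U_t<\tau+\gamma\}-\tau-m_t.
\]
Condition \eqref{eq:M} implies
\begin{equation}\label{eq:nest}
\ind\{Z_t=L\}-\tau+m_t\leq l_t\leq h_t\leq\ind\{Z_t\neq R\}-\tau-m_t.
\end{equation}
The independent random functions $\phi_t(u)=\max(l_tu,h_tu)$ are $1$-Lipschitz, vanish at zero, and have mean $\gamma|u|/2$.

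Fix $k$ and a batch $S$ of either stage. Let
\[
\Delta=\sup_{y\in\W,\ \|y\|_1\leq1}
\Big|\sum_{t\in S}\{\phi_t(y_t)-\gamma|y_t|/2\}\Big|,
\]
and let $\epsilon$ be a vector of independent fair signs. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{ledoux} each cost a factor of two, and together give $\E e^{\lambda\Delta}\leq\E\exp(4\lambda\sup_y|\epsilon^\top y|)$ for $\lambda>0$, with the same range of $y$. In that range, $|\epsilon^\top y|=|(\Pi\epsilon)^\top y|\leq\|\Pi\epsilon\|_\infty$. Each coordinate of $\Pi\epsilon$ is subgaussian with variance proxy $\Pi_{tt}\leq2/k$. Hence
\[
\E e^{\lambda\Delta}\leq2kd\,e^{16\lambda^2/k},\qquad
\Pp(\Delta\geq\gamma/4)\leq2kd\,e^{-k\gamma^2/1024}.
\]
Outside this event,
\begin{equation}\label{eq:sharp}
\sum_{t\in S}\phi_t(y_t)\geq\tfrac{\gamma}{4}\|y\|_1\qquad(y\in\W).
\end{equation}

Next let $o_t^\top$ be the rows of a matrix whose columns are an orthonormal basis of $\W$. The independent positive semidefinite matrices $m_to_to_t^\top$ have norm at most $1/(2k)$, and their means sum to $(\gamma/2)I_r$. For such matrices with norm bound $K$ and total mean $\mu I_r$, the matrix Chernoff inequality \citep{tropp} bounds the probability that the sum has an eigenvalue below $\mu/2$ by $re^{-\mu/(8K)}$. Except with probability $re^{-k\gamma/8}$, we therefore have
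\begin{equation}\label{eq:eig}
\sum_{t\in S}m_ty_t^2\geq\tfrac{\gamma}{4}\|y\|_2^2\qquad(y\in\W).
\end{equation}

Let $k$ be the least power of two above $C_1\gamma^{-2}\log\{d/(\alpha\gamma)\}$. The ratio $k\gamma^2/\log(kd/\alpha)$ tends to infinity with $C_1$, uniformly in the other parameters. For a large absolute $C_1$, it follows that $2\mu_k\leq\gamma/4$, and that \eqref{eq:sharp} and \eqref{eq:eig} hold for all of the at most $2d$ batches of this copy with probability at least $1-\alpha$. Work on that event.

Suppose that $\widehat\beta-\beta\perp F$ before a proposal batch, as is true initially. The feasible set in \eqref{eq:fit} is then $\beta+F^\perp$. For $v\perp F$ put $y_t=w_tX_t^\top v$. By convexity and \eqref{eq:nest}, the objective at $\beta+v$ exceeds that at $\beta$ by at least $\sum_t\phi_t(y_t)$. This is positive unless $y=0$. Every minimizer therefore agrees with $\beta$ on the enlarged subspace, and by induction all proposals are correct.

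For a verification batch, \eqref{eq:sharp} says that the support function of the box $\prod_t[l_t,h_t]$ is nonnegative on $\W$. By separation, the box contains a vector $g\perp\W$. Together with \eqref{eq:nest} and \eqref{eq:eig}, this gives a certificate of strength $\gamma/4\geq2\mu_k$, so the batch is accepted. A round passed by both batching rules consequently has its covariate in the span of previously accepted batches, and is certified. Lemma~\ref{lem:batch} gives $N\leq2kd$.
\end{proof}

The bound does not grow with the length of the stream. It also involves no eigenvalue of the design, because an exact fit determines a linear function on a subspace however poorly conditioned its spanning vectors are.

\begin{corollary}[Certified exact recovery]\label{cor:iid}
Suppose that the pairs $(X_t,Y_t)$ are iid and satisfy \eqref{eq:M}, and that $\Pp(X_1^\top v\neq0)\geq\varepsilon$ for every $v\neq0$. If $n\geq Cd\,\varepsilon^{-1}\gamma^{-2}\log\{d/(\alpha\gamma)\}$, then $\CS_n=\{\beta\}$ with probability at least $1-3\alpha$.
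\end{corollary}

\begin{proof}
Let $I_t$ indicate that round $t$ is uncertified or that $\CS_{t-1}$ has at most one point. Given the earlier observations, $I_t$ has mean at least $\varepsilon$. A Chernoff bound gives $\sum_{t\leq n}I_t>\varepsilon n/2$ except with probability $e^{-\varepsilon n/8}\leq\alpha$. If $\CS_n$ has more than one point, this sum is at most $N$. Apply Theorems~\ref{thm:valid} and~\ref{thm:fixed}.
\end{proof}

Under iid Massart noise of rate $\eta<1/2$, each response equals $X_t^\top\beta$ with conditional probability at least $1-\eta$. Then \eqref{eq:M} holds with $\tau=1/2$ and $\gamma=1/2-\eta$. For fixed $\eta$, $\varepsilon$, and $\alpha$, Corollary~\ref{cor:iid} recovers $\beta$ in polynomial time from $O(d\log d)$ observations.

\section{A matching lower bound}

Orthogonal covariates already force the cost in Theorem~\ref{thm:fixed}, including the logarithm of the dimension. In all lower-bound constructions, $\beta=0$ and responses lie in $\{-1,0,1\}$, with probabilities listed in that order. After a finite construction ends we set $X_t=0$ and $Y_t=0$.

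\begin{theorem}[Cost of certification]\label{thm:lower}
Let $\gamma\leq\tau_*/128$ and $d/\alpha\geq2000$. There are a fixed design and a law satisfying \eqref{eq:M} under which every confidence sequence for fixed designs has
\[
N\geq\frac{d}{C\gamma^2}\log\frac d\alpha
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
Put $\nu=d/\alpha$ and $m=\lfloor2^{-14}\tau_*^2\gamma^{-2}\log\nu\rfloor\geq1$. Use $d$ blocks of $m$ rounds, with the $j$th coordinate vector as the covariate in block $j$. Draw independent indicators $\sigma_j$ with odds $\nu^{-1/4}$ of being one. Given $\sigma$, draw the responses in block $j$ independently from $P_{\sigma_j}$, where
\[
P_0=(\tau-2\gamma,\ 4\gamma,\ 1-\tau-2\gamma),\qquad
P_1=(\tau-4\gamma,\ 4\gamma,\ 1-\tau).
\]
Both $0$ and $V=\sigma$ are conditionally valid. By Proposition~\ref{prop:two}, the probability that some block with $\sigma_j=1$ contains a certified round is at most $2\alpha$.

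One observation has log-likelihood ratio at most $4\gamma/\tau_*$ in absolute value, and its mean under either law is at most $16\gamma^2/\tau_*$ in absolute value. Let $\mathcal A$ be the event that the running log-likelihood ratio of each block stays within $\pm\frac18\log\nu$. Hoeffding's maximal inequality gives $\Pp(\mathcal A^c)\leq2d\nu^{-2}\leq2/\nu$. On $\mathcal A$, the posterior probability of $\sigma_j=1$ always lies between $\nu^{-3/8}/2$ and $1/2$.

Let $\mathcal B$ be the event that at least $d/2$ blocks contain a certified round. The $\sigma_j$ are independent given the data and any randomization in the procedure. On $\mathcal A\cap\mathcal B$, the conditional probability that one of these blocks has $\sigma_j=1$ is at least
\[
1-\exp(-d\nu^{-3/8}/4)\geq\min\{1/2,\ d\nu^{-3/8}/8\}.
\]
Thus $\Pp(\mathcal A\cap\mathcal B)\leq\max\{4\alpha,16\nu^{-5/8}\}\leq1/5$.

Finally, let $Q$ generate each response from its predictive distribution under the mixture until $\mathcal A$ fails, and from $P_0$ for the remaining rounds of the blocks. A mixture putting weight at most $1/2$ on $P_1$ satisfies the inequalities in \eqref{eq:M}, so $Q$ satisfies \eqref{eq:M}. It agrees with the mixture on $\mathcal A$, whence $Q(\mathcal B^c)\geq1-2/\nu-1/5>1/2$. On $\mathcal B^c$ we have $N\geq md/2$.
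\end{proof}

Theorems~\ref{thm:fixed} and~\ref{thm:lower} agree up to a constant whenever $1/\gamma$ is at most a fixed power of $d/\alpha$. In that range, neither the restriction to polynomial time nor ignorance of $\gamma$ increases the order of $N$.

\section{Adaptive designs and layered betting}\label{sec:adaptive}

The weights of Section~\ref{sec:fixed} use later covariates, so the coverage proof fails when those covariates react to responses. We now construct a confidence sequence for all designs by betting against each candidate $\theta$. Learning all of $\beta$ before betting would cost a factor of $d$ too much. Instead, the bettor learns only the directions in which $\beta$ differs from $\theta$.

Assign each round with $X_t\neq0$ to the first \emph{layer} $i\geq1$ whose earlier covariates do not span $X_t$. A layer has at most $d$ rounds. The \emph{address} of a round is its layer and its position in that layer; it is $\G_t$-measurable. By construction, a covariate in any layer beyond $i$ is a linear combination of earlier covariates in layer $i$.

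An \emph{expert} is a tuple $(k,\lambda,i,J,H)$. Here $k\in\{2,4,\ldots\}$, $\lambda\in\{\tau_*/2,\tau_*/4,\ldots\}$, and $1\leq i<k$. The set $J$ is a nonempty set of addresses in layer $i$, and $H$ is a set of at most $|J|$ addresses in layers $i+1,\ldots,k$. Call rounds in these last layers \emph{deep}. At a deep round $t$, the expert considers the following equations in $u\in\R^d$, indexed by earlier rounds $s$:
\begin{equation}\label{eq:system}
X_s^\top u=X_s^\top\theta\quad(s\text{ in layer }i,\text{ outside }J),\qquad
X_s^\top u=Y_s\quad(s\text{ in }H).
\end{equation}
Let $W_t(J,H)$ be the span of the covariates in these equations. If they are solvable and $X_t\in W_t(J,H)$, they determine a prediction $X_t^\top u$. The expert then uses the factor
\begin{equation}\label{eq:factor}
e_t(\theta)=
\begin{cases}
1+\lambda\left[1-\ind\{Y_t\geq X_t^\top\theta\}/(1-\tau)\right],&X_t^\top u<X_t^\top\theta,\\
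1+\lambda\left[1-\ind\{Y_t\leq X_t^\top\theta\}/\tau\right],&X_t^\top u>X_t^\top\theta.
\end{cases}
\end{equation}
In every other situation its factor is one. These are the strict-tail factors of \citet{ullah}, with rescaled stakes.

Give the expert weight $\omega=\lambda k^{-2}(2kd)^{-2|J|}$. For given $k$ and $i$, there are at most $(2k^2d^2)^j$ pairs $(J,H)$ with $|J|=j$, so the weights sum to at most one. Define
\begin{equation}\label{eq:layered}
E_n(\theta)=\sum_{\text{experts}}\omega\prod_{t\leq n}e_t(\theta),\qquad
\CS_n=\Big\{\theta:\max_{s\leq n}E_s(\theta)<1/\alpha\Big\}.
\end{equation}

\begin{theorem}[Certification under adaptive sampling]\label{thm:adaptive}
The sets \eqref{eq:layered} form a confidence sequence for all designs. In each of the following cases, the stated bound holds with probability at least $1-\alpha$.
\begin{enumerate}
\item[(a)] If the design is fixed and \eqref{eq:M} holds, then $N\leq Cd\gamma^{-2}\log^2\{d/(\alpha\gamma)\}$.
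\item[(b)] If the design is adaptive and \eqref{eq:S} holds, the same bound applies.
\item[(c)] If the design is adaptive, its entries are integers of absolute value at most $2^B$ with $B\geq1$, and \eqref{eq:M} holds, then $N\leq Cd^2B\gamma^{-2}\log^2\{dB/(\alpha\gamma)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For valid $\theta$, each factor is nonnegative and has conditional mean at most one. Thus $E_n(\theta)$ is a nonnegative supermartingale with $E_0(\theta)\leq1$, and Ville's inequality gives coverage.

To bound $N$, fix $k$, to be chosen at the end, and take $\lambda$ from the grid with $\gamma\tau_*^2/16<\lambda\leq\gamma\tau_*^2/8$. Put $\ell=\log\{kd/(\alpha\gamma)\}$ in cases (a) and (b), and add $d(B+\log d)$ to $\ell$ in case (c). For a time $n$ and a vector $v$, let $J_i$ contain the addresses of the rounds $t\leq n$ in layer $i$ with $X_t^\top v\neq0$. Put $j_i=|J_i|$. Let $D_i$ be the set of rounds $t\leq n$ in layers $i+1,\ldots,k$ with $X_t^\top v\neq0$. If $j_i=0$, then $D_i$ is empty.

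\emph{Step 1: learning from ties.}
Fix $i$ and $J$. Suppose that $H$ consists of deep rounds, each satisfying $X_t\notin W_t(J,H)$ when it arrives. Then
\begin{equation}\label{eq:codim}
|H|\leq|J|.
\end{equation}
Indeed, $W_t(J,H)$ lies in the span of the earlier covariates of layer $i$. Its codimension in that span rises by one at a round in $J$, falls by one at a round in $H$, and otherwise stays the same.

Build a set $H(i,J)$ sequentially as follows. Call a deep round \emph{unresolved} if its covariate lies outside the current $W_t$, and add it to $H(i,J)$ if also $Z_t=T$. Being unresolved is $\G_t$-measurable and $b_t\geq\gamma$. The product of $2^{-\ind\{Z_t=T\}}/(1-\gamma/2)$ over unresolved rounds is therefore a supermartingale. By \eqref{eq:codim}, at most $|J|$ of these rounds are ties. Apply Ville's inequality with error probability $\alpha(2d)^{-|J|}/(2k)$. With probability at least $1-\alpha/2$, every $i$ and nonempty $J$ then have
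\begin{equation}\label{eq:unres}
\text{at most }C|J|\ell/\gamma\text{ unresolved rounds.}
\end{equation}

\emph{Step 2: covering the directions.}
Define the scores
\[
\xi_t(+)=1-\frac{\ind\{Z_t=R\}}{1-\tau},\qquad
\xi_t(-)=1-\frac{\ind\{Z_t=L\}}{\tau},\qquad
\xi_t(*)=\min\{\xi_t(+),\xi_t(-)\}.
\]
They lie in $[1-1/\tau_*,1]$. Under \eqref{eq:M}, the first two have conditional mean at least $\gamma$. The third has conditional mean $1-a_t/\tau-c_t/(1-\tau)$, which is at least $\gamma$ under \eqref{eq:S}. A \emph{plan} is a predictable rule that, at each round, either skips or selects a score with conditional mean at least $\gamma$.

We claim that for each $i$ and $j\geq1$ there is a nonrandom family of at most $e^{Cj\ell}$ plans with the following property. For all $n$ and $v$ with $j_i=j$, some plan selects exactly the rounds $D_i$ up to time $n$, with scores at most $\xi_t(\sgn X_t^\top v)$.

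In case (a), the layers are deterministic. There are at most $kd$ relevant times $n$ and $d^j$ choices of $J_i$. Given these, the values $X_t^\top v$ on deep rounds are at most $kd$ linear forms in the $j$ values on $J_i$. Such forms have at most $(2kd+1)^j$ sign vectors, by the usual face count for a hyperplane arrangement. Each sign vector defines a deterministic plan.

In case (b), use one plan for each pair $(J,H)$ with $|H|\leq|J|=j$. It selects $\xi_t(*)$ at the deep rounds outside $H$ for which $X_t\notin W_t(J,H)$. Given $n$ and $v$, take $J=J_i$ and successively place in $H$ the deep rounds $t\leq n$ with $X_t^\top v=0$ and $X_t\notin W_t(J,H)$. Then $|H|\leq j$ by \eqref{eq:codim}. Since $W_t(J,H)\perp v$ for $t\leq n$, the plan selects exactly $D_i$.

In case (c), impose $x^\top v'\geq1$, $x^\top v'=0$, or $x^\top v'\leq-1$ for each allowed integer covariate $x$, according to the sign of $x^\top v$. This polyhedron contains a positive multiple of $v$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple $v''$ of that vertex has integer entries of absolute value at most $d!\,2^{Bd}$. Index a plan by $J_i$ and the $j$ integers $X_s^\top v''$ on $J_i$. There are at most $e^{Cjd(B+\log d)}$ choices. At a deep round, the plan expands $X_t$ in the earlier covariates of layer $i$, computes $X_t^\top v''$ from its list, and uses the resulting sign. This proves the claim.

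For any plan, Hoeffding's lemma shows that $\exp\{-\gamma\tau_*^2\sum(\xi_t-\gamma/2)\}$ is a supermartingale, where the sum runs over the selected scores. Apply Ville's inequality, dividing error probability $\alpha2^{-j}/(2k)$ equally among the plans for $(i,j)$. With probability at least $1-\alpha/2$, simultaneously for all $n$, $v$, and $i<k$,
\begin{equation}\label{eq:drift}
\sum_{t\in D_i}\xi_t(\sgn X_t^\top v)\geq\frac\gamma2|D_i|-\frac{Cj_i\ell}{\gamma}.
\end{equation}

\emph{Step 3: evidence against a wrong coefficient.}
Assume \eqref{eq:unres} and \eqref{eq:drift}. Let $\theta\in\CS_n$ and $v=\theta-\beta$, and suppose that $j_i\geq1$. Consider the expert $(k,\lambda,i,J_i,H(i,J_i))$. Up to time $n$, the vector $u=\beta$ solves its equations \eqref{eq:system}. Its factor is therefore at least $1+\lambda\xi_t(\sgn X_t^\top v)$ on the resolved rounds of $D_i$, and equals one on all other rounds. Use $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, and note that omitting an unresolved round loses a score of at most one. The expert's log capital is at least
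\[
\lambda\left(\frac\gamma2|D_i|-\frac{Cj_i\ell}{\gamma}\right)-\frac{\lambda^2}{\tau_*^2}|D_i|
\geq\frac{\lambda\gamma}{4}|D_i|-Cj_i\ell.
\]
It is also less than $\log\{1/(\alpha\omega)\}\leq Cj_i\ell$, because $\theta\in\CS_n$. Hence $|D_i|\leq\kappa j_i$ with $\kappa=C\ell/\gamma^2$. This inequality also holds when $j_i=0$.

\emph{Step 4: decay across layers.}
Put $s_i=j_i+\cdots+j_k$. We have shown that $s_{i+1}\leq\kappa(s_i-s_{i+1})$ for $i<k$, so
\[
j_k=s_k\leq kd\,\exp\{-(k-1)/(\kappa+1)\}.
\]
This is less than one for a power of two $k$ of order $\gamma^{-2}\log^2\{d/(\alpha\gamma)\}$ in cases (a) and (b), and of order $dB\gamma^{-2}\log^2\{dB/(\alpha\gamma)\}$ in case (c). At every time $n$, each $\theta\in\CS_n$ then agrees with $\beta$ on the current span of layer $k$. Every round beyond layer $k$ is consequently certified, and $N\leq kd$.
\end{proof}

The three cases differ only in Step 2. Under \eqref{eq:S}, the bet gains on average even if the direction of the error is chosen after the response. It is then enough to know where a candidate is wrong, and that information has a short description for any real covariates. Under \eqref{eq:M} alone, the direction matters as well.

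\section{A threshold in the tie probability}\label{sec:threshold}

An adaptive design can encode past signs in a competing coefficient. Let $\sigma_1,\sigma_2,\ldots\in\{-1,1\}$. A \emph{search} specifies covariates $x_l$, each depending only on $\sigma_1,\ldots,\sigma_{l-1}$, and a vector $V(\sigma)$ such that
\begin{equation}\label{eq:search}
0<\sigma_l\,x_l^\top V(\sigma)\leq1\qquad\text{for every }l.
\end{equation}
With an intercept and one real covariate there is an infinite search:
\[
x_l=\Big(1,\ -\sum_{i<l}\sigma_i3^{-i}\Big),\qquad
V=\Big(\sum_{i\geq1}\sigma_i3^{-i},\ 1\Big),\qquad
x_l^\top V=\sum_{i\geq l}\sigma_i3^{-i}.
\]

For $B$-bit integer covariates there is a search of length $h^2B$, where $h=\lfloor d/2\rfloor$. Put $s=hB$ and index the signs lexicographically by $(j,l)$, with $j\leq h$ and $l\leq s$. Let
\[
V=2^{-s}\big(1,2^B,\ldots,2^{(h-1)B},\ \zeta_1,\ldots,\zeta_h\big),\qquad
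\zeta_j=\sum_{l\leq s}\sigma_{j,l}2^{s-l},
\]
adding a zero coordinate if $d$ is odd. The first $h$ entries of $x_{j,l}$ are the signed base-$2^B$ digits of $-\sum_{i<l}\sigma_{j,i}2^{s-i}$. Entry $h+j$ is one, and the rest are zero. Then $x_{j,l}^\top V=\sum_{i=l}^s\sigma_{j,i}2^{-i}$, which satisfies \eqref{eq:search}.

\begin{theorem}[Limits under adaptive sampling]\label{thm:adlower}
Let $d\geq2$, and consider any confidence sequence for all designs.
\begin{enumerate}
\item[(a)] Let $p=(a,b,c)$ be a probability vector with $a<\tau$, $c<1-\tau$, and $a/\tau+c/(1-\tau)\geq1$. There is a law with bounded adaptive covariates and conditional sign distribution $p$ at every round under which, with probability at least $1-2\alpha$, no round is certified and every $\CS_n$ has diameter at least one.
\item[(b)] If $\gamma\leq\tau_*/8$, there is a law satisfying \eqref{eq:M}, with adaptive $B$-bit integer covariates, under which $N\geq d^2B/(C\gamma^2)$ with probability at least $1/2$.
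\item[(c)] There is a law satisfying \eqref{eq:S} under which $N\geq d/(C\gamma^2)$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), put $\pi=c/(1-\tau)$ and $a'=\{a-(1-\pi)\tau\}/\pi$. The assumptions give $0<\pi<1$ and $0\leq a'\leq\tau$. Then
\[
p=\pi P_++(1-\pi)P_-,\qquad
P_+=(a',\ \tau-a',\ 1-\tau),\qquad P_-=(\tau,\ 1-\tau,\ 0).
\]
Draw iid signs with $\Pp(\sigma_t=1)=\pi$, use the infinite search as the design, and draw $Y_t$ from $P_{\sigma_t}$. The sign $\sigma_t$ is independent of $\G_t$, so $Y_t$ has conditional distribution $p$. Given all the signs, \eqref{eq:search} shows that both $0$ and $V$ are valid. Apply Proposition~\ref{prop:two}, noting that $\|V\|_2\geq1$.

For (b), use the integer search with independent fair signs and
\[
P_+=(\tau-4\gamma,\ 4\gamma,\ 1-\tau),\qquad
P_-=(\tau,\ 4\gamma,\ 1-\tau-4\gamma).
\]
Repeat the covariate for each sign, drawing from the corresponding law, until there have been $m=\lceil\tau_*^2/(640\gamma^2)\rceil$ responses or the posterior probability of that sign leaves $[1/4,3/4]$. Then move to the next sign. Every predictive distribution during the search puts weight at least $1/4$ on each of $P_+$ and $P_-$, so \eqref{eq:M} holds.

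A response changes the posterior log odds by at most $8\gamma/\tau_*$. The posterior probability is thus a martingale with increments at most $2\gamma/\tau_*$. By Kolmogorov's inequality, it leaves $[1/4,3/4]$ within $m-1$ steps with probability at most $64(m-1)\gamma^2/\tau_*^2\leq1/10$. By Markov's inequality, at least half of the $h^2B$ covariates receive all $m$ rounds with probability at least $4/5$. Proposition~\ref{prop:two} now gives $N\geq mh^2B/2$ with probability at least $4/5-2\alpha$.

For (c), let
\[
p_\gamma=\tfrac12\big(\tau(1-\gamma),\ 1+\gamma,\ (1-\tau)(1-\gamma)\big).
\]
This distribution satisfies \eqref{eq:S}, while $p_0$ satisfies the assumptions of (a). The Kullback--Leibler divergence from $p_\gamma$ to $p_0$ is at most $\gamma^2$. The construction in (a) for $p_0$ can be run by first drawing $Y_t$ and then drawing $\sigma_t$ from its conditional law given $Y_t$. This defines a design rule that can be used with any response law. Run it for $m=\lceil1/(200\gamma^2)\rceil$ rounds on each of $h$ disjoint pairs of coordinates, with responses from $p_\gamma$.

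If the responses in one block came from $p_0$ instead, Proposition~\ref{prop:two} would leave that whole block uncertified with probability at least $1-2\alpha$. This event is determined before the last response of the block. By Pinsker's inequality, restoring $p_\gamma$ changes its probability by at most $\{(m-1)\gamma^2/2\}^{1/2}\leq1/20$. Each block therefore contains a certified round with probability at most $3/20$. Markov's inequality gives $N\geq mh/2$ with probability at least $7/10$.
\end{proof}

\begin{corollary}[The certification threshold]\label{cor:threshold}
Let $d\geq2$, and let $p=(a,b,c)$ satisfy $a<\tau$ and $c<1-\tau$. A confidence sequence for all designs can have $\Pp(N<\infty)>2\alpha$ under every law with conditional sign distribution $p$ if and only if
\[
\frac a\tau+\frac c{1-\tau}<1.
\]
For the median, this condition is $b>1/2$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:adaptive}(b) with Theorem~\ref{thm:adlower}(a).
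\end{proof}

For the median distribution $(1/4,1/2,1/4)$, the design in Theorem~\ref{thm:adlower}(a) is simple. The covariate moves by $3^{-t}$, in one direction after a positive response, in the other after a negative response, and at random after a tie. Half of the responses lie exactly on the true line, and any two of them determine it. Nevertheless, no valid procedure can rule out a line of slope one. Had the same covariate values been fixed in advance, Theorem~\ref{thm:fixed} would certify all but a bounded number of them.

\section{Discussion}

Point masses allow test inversion to confirm a quantile forecast exactly. For fixed designs, the cost is nearly linear in the dimension, does not depend on conditioning, and can be met with linear and semidefinite programming. The certificate is carried by the exact-fit observations that a grid search would miss. For adaptive designs, the deciding question is whether the sign distribution is a mixture of two distributions that permit a higher and a lower quantile, respectively. Such a mixture exists precisely when $a/\tau+c/(1-\tau)\geq1$.

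Several limitations remain. Coverage of the polynomial-time procedure is proved only for fixed designs and for designs that can be conditioned on, including iid sampling. The procedure valid for all designs sums over exponentially many experts, and we do not know whether its bounds can be attained in polynomial time. Its logarithmic factors may also be improvable. Our constants are conservative, and we report no numerical study. The affine sets of Section~\ref{sec:fixed} say nothing about a direction until it is certified, so in practice they should be intersected with a conventional confidence sequence, adding the two error probabilities.

Finally, the bounds on $N$ require an atom exactly at a quantile that is linear in the chosen features. They do not cover approximate ties or forecasts obtained by rounding a linear predictor. Proposition~\ref{prop:two} and the search construction apply to other regression classes as well, and it would be useful to identify which of those classes admit design-free upper bounds.

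\end{document}
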